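# Support vectors and margin errors of a kernel machine tuned on its own training set

Claude

*Autonomous unpublished manuscript*

## Abstract

Kowalczyk showed that the expected fraction of support vectors of a kernel machine equals its expected true margin error, the latter taken with one training example fewer. The kernel, the convex cost and the regularization constant have to be fixed in advance. We extend the result to an arbitrary family of machines, convex or not, from which one is selected using the training set itself. Uniformly over the family, the empirical and the true margin error on $l$ examples differ by $O(\sqrt{\ln(2\Pi)/l})$, where $\Pi$ is the expected number of error patterns among the machines fitted to one sample. For a regularization path, $\Pi$ is controlled by the number of changes of the support set. The rate is optimal, already for the linear support vector machine with only the regularization constant tuned. In particular, minimizing the number of training margin errors can incur a constant excess risk at arbitrarily large sample sizes.

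## 1 Introduction

The number of support vectors is one of the oldest estimates of the error of a kernel machine. Vapnik [19] used it to bound the expected error of the optimal hyperplane. Kowalczyk [14, Theorem 2.6] proved for convex differentiable costs that

$$\mathbf E\,R_{exp}(f^{(l-1)})=\mathbf E\,R_{emp}(f^{(l)})=\frac{\mathbf E\,\#\{\text{support vectors of }f^{(l)}\}}{l}.\tag{1}$$

Here $f^{(l)}$ is trained on $l$ examples, and $R_{exp}$ and $R_{emp}$ are the true and empirical rates of examples with positive cost. He offered (1) as a justification of the heuristic that selects the regularization constant $\lambda$ by minimizing $R_{emp}$. However, (1) does not cover a $\lambda$ which depends on the data.

For a fixed machine much more is now known. Campi and Garatti [3, 4] gave two-sided confidence bounds of width $O(\sqrt{\ln l/l})$, and later removed the logarithm from the upper bound [9]. Calafiore [1, 2] found exact laws for the risk and the exact worst case of its upper deviation. Selection of $\lambda$ is handled in this theory by a union bound over a finite list of values [3, Remark 2]. For non-convex problems, the support vectors are replaced by a subsample which reproduces the solution [8]. General bounds for data-dependent classes [7, 12] either assume stability or measure the set of hypotheses obtained from all halves of a double sample. That set can be exponentially large even for one fixed machine.

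In this paper we let the machine be selected from an arbitrary family. First, we extend (1) to such a family and prove that it suffices to count the machines fitted to *one* sample (Theorem 2.4). Next, we bound this count along a regularization path. Finally, we prove a matching lower bound (Theorem 2.9), which shows that the above heuristic can fail.

Section 2 contains the results and their proofs. Section 3 discusses them.

## 2 Main results

For a sample $S$ of examples $z_i=(x_i,y_i)$, consider the regularized risk

$$\sum_{i\in S}c(x_i,y_i,\xi_i)+\frac\lambda2\|f\|_{\mathcal H}^2,\qquad \xi_i=y_i-f(x_i)-\beta b.\tag{2}$$

Here $\mathcal H$ is the reproducing kernel Hilbert space of a kernel $k$, $\lambda>0$ and $\beta\in\{0,1\}$. We put $b=0$ if $\beta=0$.

**Standing assumptions.**

1. The examples $z_1,z_2,\dots$ are iid from an arbitrary distribution.
2. $\Theta$ is an arbitrary non-empty set of settings $\theta=(k,c,\lambda,\beta)$.
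3. Each function $\xi\mapsto c(x,y,\xi)\in[0,\infty)$ is convex or differentiable. We write $\partial c$ for its subdifferential, or for the set consisting of its derivative.
4. All counts, suprema and selection rules below are measurable.

A machine $h=(\theta,f,b)$ is *stationary* for $S$ if there are coefficients $\alpha_i$ with

$$f=\sum_{i\in S}\alpha_ik(x_i,\cdot),\qquad \lambda\alpha_i\in\partial c(x_i,y_i,\xi_i),\qquad\beta\sum_{i\in S}\alpha_i=0.\tag{3}$$

For a convex cost these are exactly the minimizers of (2). For a differentiable cost they include all local minimizers. Let $M(S)$ be the set of stationary machines for all $\theta\in\Theta$. We identify samples with their index sets and write $[m]=\{1,\dots,m\}$.

An example $(x,y)$ is *active* for $h$ if $\partial c(x,y,y-f(x)-\beta b)\ne\{0\}$. Define

$$R_{emp}(h)=\frac{\#\{i\le l:\ z_i\text{ is active for }h\}}{l},\qquad R_{exp}(h)=\mathrm{Prob}[z\text{ is active for }h].$$

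For the costs of [14], being active means having positive cost, and the active training examples are those with $\alpha_i\neq0$. Thus these are the margin errors in (1). For the hinge cost, being active means having margin at most 1.

### 2.1 Leave-one-out identity for a family of machines

**Lemma 2.1.** *Let $A\subset S$, and let all examples in $S\setminus A$ be inactive for $h$. Then $h\in M(S)$ if and only if $h\in M(A)$.*

**Proof.** For an inactive example, the middle condition in (3) says exactly that $\alpha_i=0$. Q.E.D.

Fix a pool $z_1,\dots,z_n$. The *pattern* of $h$ is the set of $i\le n$ such that $z_i$ is active for $h$. For $S\subset[n]$, let $\mathcal B(S)$ be the set of patterns of the machines in $M(S)$. Put

$$Z_m=\mathbf E\,\#\mathcal B([m]),\qquad \Pi(n)=\max_{0\le m\le n}Z_m .$$

We have $\Pi(n)\ge Z_0\ge1$. For a single convex machine without bias, $\Pi(n)=1$ whatever the kernel.

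The next lemma adapts the counting of configurations by Clarkson and Shor [5].

**Lemma 2.2.** *There are numbers $\nu_{s,t}\ge0$, independent of $m$, such that the expected number of $B\in\mathcal B([m])$ with $|B\cap[m]|=s$ and $|B|=t$ equals*

$$\nu_{s,t}\,w_m(s,t),\qquad\text{where}\quad w_m(s,t)=\binom{n-t}{m-s}\Big/\binom nm .$$

*In particular, $Z_m=\sum_{s\le t}\nu_{s,t}w_m(s,t)$.*

**Proof.** Call a pair $A\subset B\subset[n]$ a *cell* if $B\in\mathcal B(A)$. Let $\nu_{s,t}$ be the expected number of cells with $|A|=s$ and $|B|=t$. By Lemma 2.1, $B\in\mathcal B(S)$ if and only if $(S\cap B,B)$ is a cell. By exchangeability we may replace $[m]$ with a uniformly random $m$-subset $S$, independent of the pool. For each cell, $S\cap B=A$ then has probability $w_m(s,t)$. Q.E.D.

**Theorem 2.3.** *For $1\le l\le n$,*

$$\mathbf E\sum_{B\in\mathcal B([l])}\Big(1-\frac{|B\cap[l]|}{l}\Big)=\mathbf E\sum_{B\in\mathcal B([l-1])}\Big(1-\frac{|B\setminus[l-1]|}{n-l+1}\Big).$$

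**Proof.** The definition of $w_m$ gives

$$\frac{l-s}{l}\,w_l(s,t)=\frac{n-l+1-(t-s)}{n-l+1}\,w_{l-1}(s,t).$$

Multiply by $\nu_{s,t}$ and sum. Q.E.D.

If the stationary machine is almost surely unique at sample sizes $l-1$ and $l$, each sum has one term and we recover (1).

### 2.2 Selection of a machine from the family

Let $\mathrm{kl}(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$. Our main result is the following.

**Theorem 2.4.** *For every family $\Theta$ and every distribution,*

$$\mathbf E\sup_{h\in M([l])}|R_{emp}(h)-R_{exp}(h)|\le 2\sqrt{\frac{1+\ln(2\Pi(2l))}{l}}+\frac1l .\tag{4}$$

*Moreover, for every $n>l$,*

$$\mathbf E\sup_{h\in M([l])}\exp\Big\{l\,\mathrm{kl}\Big(R_{emp}(h),\ \tfrac lnR_{emp}(h)+\tfrac{n-l}nR_{exp}(h)\Big)\Big\}\le(n+1)\,\Pi(n).\tag{5}$$

The ghost sample in the proof is due to Vapnik and Chervonenkis [20], and its enlargement to Devroye [6]. Their permutation step is unavailable, because permuting the pool changes the machines. We compare different sample sizes instead, as Campi and Garatti [4] do for a single rule.

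**Proof of (4).** Take $n=2l$. For a pattern with parameters $(s,t)$, let $u=l-s$ and $v=l-(t-s)$ be the numbers of inactive examples in the two halves of the pool. Suppose that $u-v\ge2r$ for an integer $r\ge1$. Since $\binom{2l}{l-r}\le\binom{2l}l$,

$$\frac{w_l(s,t)}{w_{l-r}(s,t)}\le\frac{\binom{u+v}{u}}{\binom{u+v}{u-r}}=\prod_{i=1}^r\frac{v+i}{u-r+i}\le\Big(1-\frac rl\Big)^r\le e^{-r^2/l}.$$

Here we used that each denominator is at most $l$ and exceeds its numerator by at least $r$. If $v-u\ge2r$, the same computation applies with $w_{l+r}$ in place of $w_{l-r}$.

Let $\Delta$ be the largest value of $|u-v|$ over $\mathcal B([l])$. Lemma 2.2 gives, for $r\le l/2$,

$$\mathrm{Prob}[\Delta\ge2r]\le(Z_{l-r}+Z_{l+r})\,e^{-r^2/l}\le2\Pi(2l)\,e^{-r^2/l}.$$

For larger $r$ the probability is zero. Integrating this tail yields $\mathbf E\lfloor\Delta/2\rfloor^2\le l\,(1+\ln(2\Pi(2l)))$.

Given $z_1,\dots,z_l$ and $h\in M([l])$, the conditional mean of $u-v$ for the pattern of $h$ is $l(R_{exp}(h)-R_{emp}(h))$. Hence the left side of (4) is at most $\mathbf E\Delta/l$. Now use $\Delta\le2\lfloor\Delta/2\rfloor+1$.

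**Proof of (5).** From $\binom nm^{-1}=(n+1)\int_0^1p^m(1-p)^{n-m}dp$ we obtain

$$\sum_{m=0}^nw_m(s,t)=(n+1)\int_0^1p^s(1-p)^{t-s}dp=\frac{n+1}{(t+1)\binom ts}\ge\binom ts^{-1}.$$

Therefore $\sum_{s,t}\nu_{s,t}\binom ts^{-1}\le\sum_mZ_m\le(n+1)\Pi(n)$.

The number $\binom tsw_l(s,t)$ is the probability of getting $s$ marked items in $l$ draws without replacement from $n$ items, of which $t$ are marked. By Hoeffding [13, Theorems 1 and 4], it is at most $\exp\{-l\,\mathrm{kl}(s/l,t/n)\}$. So Lemma 2.2 gives

$$\mathbf E\sum_{B\in\mathcal B([l])}\exp\Big\{l\,\mathrm{kl}\Big(\frac{|B\cap[l]|}l,\frac{|B|}n\Big)\Big\}\le(n+1)\Pi(n).$$

Fix $z_1,\dots,z_l$ and $h\in M([l])$, and keep only the term in which $B$ is the pattern of $h$. This term is convex in $|B|/n$, whose conditional mean is $\frac lnR_{emp}(h)+\frac{n-l}nR_{exp}(h)$. Apply Jensen's inequality, take the supremum over $h$, and average over the training sample. Q.E.D.

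By (5) and the inequalities of Markov and Pinsker, with probability at least $1-\delta$ all $h\in M([l])$ satisfy

$$|R_{emp}(h)-R_{exp}(h)|\le\frac n{n-l}\sqrt{\frac{\ln((n+1)\Pi(n)/\delta)}{2l}}.\tag{6}$$

**Corollary 2.5.** *Let $\hat h\in M([l])$ be selected by any rule. Put $p=\mathbf E R_{emp}(\hat h)$ and $H=\ln((2l+1)\Pi(2l))/l$. Then*

$$\mathbf E R_{exp}(\hat h)\le p+\sqrt{8pH}+4H.\tag{7}$$

*If $\hat h$ minimizes $R_{emp}$, then $\mathbf E[R_{exp}(\hat h)-\inf_{h\in M([l])}R_{exp}(h)]$ is at most twice the right side of (4).*

**Proof.** Let $q=(p+\mathbf ER_{exp}(\hat h))/2$. Inequality (5) with $n=2l$, Jensen's inequality and the joint convexity of kl give $\mathrm{kl}(p,q)\le H$. If $q>p$, then $\mathrm{kl}(p,q)\ge(q-p)^2/(2q)$, so $q-p\le\sqrt{2pH}+2H$. This proves (7). The second claim follows directly from (4). Q.E.D.

If every misclassified example is active, then (7) also bounds the expected misclassification risk $R_{clas}$. This extends Vapnik's bound to tuned machines.

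### 2.3 The regularization path

From now on the kernel and a convex cost are fixed, $\beta=0$, and only $\lambda$ varies over an interval. For each $\lambda$ the minimizer $f_\lambda$ is unique.

The number of *switches* of an example is the supremum of the number of alternations between active and inactive along an increasing sequence of values of $\lambda$. Let $T_m$ be the expected total number of switches of the examples of a training $m$-sample, and let $T(n)=\max_{m\le n}T_m$. A path-following algorithm such as [11] has to process these events.

**Corollary 2.6.** *$\Pi(n)\le1+nT(n)$. Hence the expected supremum of $|R_{emp}-R_{exp}|$ over the path tends to zero whenever $\ln(1+T(l))=o(l)$.*

**Proof.** Choose one $\lambda$ for each pattern and sort these values. Consecutive patterns differ, so the number of patterns is at most one plus the total number of switches in the pool.

A training example has $T_m/m$ switches on average. For $i>m$, Lemma 2.1 and uniqueness show that, at every $\lambda$, the example $z_i$ has the same status for the machines trained on $[m]$ and on $[m]\cup\{i\}$. So it has $T_{m+1}/(m+1)$ switches on average. Q.E.D.

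In regression with a bounded density, the expected number of switches is polynomial. Li and Singer [15] have a result of this kind for the lasso with a perturbed design.

**Corollary 2.7.** *Let $c(x,y,\xi)=\phi(\xi)$, where $\phi$ is convex with zero set $[-\epsilon,\epsilon]$. Suppose that $k(x,x)\le\kappa^2$, that $\mathbf E\phi(y)\le C_0$, and that the density of $y$ given $x$ is at most $D$. On the range $\lambda\ge\lambda_0$,*

$$T(n)\le8D\kappa\sqrt{2C_0n^3/\lambda_0}.$$

*Thus, for fixed $D,\kappa,C_0$, all $\lambda_0\le1$ and $l\ge2$,*

$$\mathbf E\sup_{\lambda\ge\lambda_0}|R_{emp}(f_\lambda)-R_{exp}(f_\lambda)|=O\Big(\sqrt{\ln(l/\lambda_0)/l}\Big).$$

**Proof.** Train on $m-1$ examples and put $Q=\sum_i\phi(y_i)$. Comparison with $f=0$ gives $\|f_\lambda\|\le\sqrt{2Q/\lambda}$. For $\lambda<\lambda'$, monotonicity of the subdifferential gives $\langle\lambda f_\lambda-\lambda'f_{\lambda'},f_\lambda-f_{\lambda'}\rangle\le0$. Hence

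$$\|f_\lambda-f_{\lambda'}\|\le\frac{\lambda'-\lambda}{\lambda'}\|f_\lambda\|\le(\lambda'-\lambda)\sqrt{2Q}\,\lambda^{-3/2}.$$

So $g(\lambda)=f_\lambda(x)$ is continuous, with total variation at most $2\kappa\sqrt{2Q/\lambda_0}$ on $[\lambda_0,\infty)$.

A fresh example $(x,y)$ has at most two switches for each solution of $g(\lambda)=y\pm\epsilon$. By Banach's indicatrix theorem, $\int\#g^{-1}(t)\,dt$ equals the total variation of $g$. The expected number of switches is therefore at most $8D\kappa\,\mathbf E\sqrt{2Q/\lambda_0}\le8D\kappa\sqrt{2mC_0/\lambda_0}$. As in the previous proof, this expectation equals $T_m/m$. Now apply Corollary 2.6 and (4). Q.E.D.

### 2.4 Optimality

We now take classification with the linear kernel, no bias, all $\lambda>0$, and the cost $\phi(1-yf(x))$. Here $\phi$ is any finite convex function whose zero set is $(-\infty,0]$, for instance the hinge or the squared hinge.

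Exponentially long solution paths were constructed by Murty [17] for parametric linear programs, and by Gärtner, Jaggi and Maria [10] for support vector machines. The repeated folding below follows Murty's idea. We need it to work for a random sample, and to control the status of unseen examples.

Given vectors $v_j$, we say that $(yv_j,y)$, with $y=\pm1$, is an example of *type* $j$. Whether an example is active depends only on its type. Let $n_j$ be the number of training examples of type $j$.

**Lemma 2.8.** *For all $d,l\ge1$ there are $v_0,\dots,v_{3d}\in\mathbb R^{3d+1}$ with the following properties.*

*(i) For every sample of these types, of any size, and every $\lambda$, type $0$ is active. So is at least one of the types $d+j$ and $2d+j$, for each $j\in[d]$.*

*(ii) Take an $l$-sample with $n_0>0$ and any $J\subset\{j\in[d]:n_j>0\}$. For some $\lambda$ the set of active types is exactly*

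$$\{0\}\cup\{j,\,2d+j:\ j\in J\}\cup\{d+j:\ j\in[d]\setminus J\}.$$

*At this $\lambda$, every type $2d+j$ with $j\in J$ which is absent from the sample is misclassified. For $J=\emptyset$, one value $\lambda_*$ serves for all these samples.*

**Proof.** *Construction.* Put $a_j=2^{-j-1}$ and $\sigma=a_d/2$. For $u=(u_0,\dots,u_{3d})$ let

$$\rho_j(u)=1-u_0-2\sum_{i=1}^j(1-a_i)u_i,\qquad0\le j\le d.$$

Define $\pi_0=1$ and, for $j\in[d]$,

$$\pi_j=\frac{\rho_{j-1}-a_j}{1-a_j},\qquad\pi_{d+j}=1+4u_0-\frac{6u_j}\sigma,\qquad\pi_{2d+j}=2-\pi_{d+j}.$$

Each of these functions has the form $\pi_j(u)=1-\sum_{i<j}g_{ji}u_i$, with $g_{ji}=0$ for $i>d$. For a small $\eta>0$ and the standard basis $(e_i)$, let

$$v_j=\eta^{-j}e_j+\sum_{i<j}g_{ji}\eta^{-i}e_i .$$

Write $f(x)=\sum_i\eta^iu_i\langle e_i,x\rangle$. On type $j$ we have $1-yf(x)=\zeta_j$, where $\zeta_j=\pi_j(u)-u_j$. The risk (2) becomes

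$$\sum_j\Big(n_j\phi(\zeta_j)+\frac\lambda2\eta^{2j}u_j^2\Big).$$

*Optimality conditions.* The affine map $u\mapsto\zeta$ is triangular with diagonal $-1$, and it does not depend on $\eta$. In the coordinates $\zeta$, optimality reads

$$\lambda\eta^{2j}(u_j+\delta_j)\in n_j\,\partial\phi(\zeta_j),\qquad\delta_j=-\sum_{i>j}\eta^{2(i-j)}u_i\frac{\partial u_i}{\partial\zeta_j}.\tag{8}$$

Thus $|\delta_j|\le C_1\eta^2\|u\|_\infty$, where $C_1$ depends only on $d$.

Subgradients of $\phi$ are non-negative, so $u_j\ge-\delta_j$. If $\zeta_j<0$, then $u_j=-\delta_j$. Otherwise $u_j\le\pi_j(u)$. In both cases $|u_j|\le|\pi_j(u)|+|\delta_j|$. Induction on $j$ gives $\|u\|_\infty\le C_2(1+\eta^2\|u\|_\infty)$, with $C_2$ depending only on $d$. For small $\eta$, therefore, $u$ is bounded and $\delta_j=O(\eta^2)$, uniformly in $\lambda$ and in the sample.

*Proof of (i).* If type 0 were inactive, we would have both $u_0\ge1$ and $u_0=-\delta_0$. This is impossible for small $\eta$.

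For $i>d$, only $v_i$ has a non-zero $i$-th coordinate. If type $i$ is inactive, (3) therefore gives $u_i=0$, and so $\pi_i(u)=\zeta_i\le0$. Since $\pi_{d+j}+\pi_{2d+j}=2$, these two types cannot both be inactive.

*The limit $\eta\to0$.* Fix $\lambda$ and the sample, and let $u^*$ be a limit point of the minimizers, with slacks $\zeta^*$. The graph of $\partial\phi$ is closed. For $j\ge1$ with $n_j>0$, (8) thus gives $\zeta_j^*\le0$ and $u_j^*\ge0$, with $u_j^*=0$ if $\zeta_j^*<0$. Together with the remaining cases of (8), this yields

$$\lambda u_0^*\in n_0\,\partial\phi(1-u_0^*),\qquad u_j^*=\begin{cases}\max(\pi_j(u^*),0),&n_j>0,\\0,&n_j=0,\end{cases}\quad(j\ge1).\tag{9}$$

The first condition has a unique solution, and the others determine $u^*$ recursively. Hence the minimizers converge to $u^*$. For small $\eta$ and $j\ge1$ we conclude:

- If $\pi_j(u^*)<0$, then $\zeta_j<0$, and type $j$ is inactive.
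- If $\pi_j(u^*)>0$ and $n_j>0$, then (8) exhibits a positive subgradient, and type $j$ is active.
- If $\pi_j(u^*)>0$ and $n_j=0$, then $\zeta_j\to\pi_j(u^*)$. Type $j$ is active, and it is misclassified if $\pi_j(u^*)>1$.

*Proof of (ii).* Put $r_d=\sigma$. Going backwards, put $r_{j-1}=2a_j-r_j$ for $j\in J$, and $r_{j-1}=r_j$ otherwise. By induction, $\sigma\le r_j\le a_j-\sigma$ for $0\le j\le d$. Choose $g\in\partial\phi(r_0)$, which is positive, and let $\lambda=n_0g/(1-r_0)$. Then $u_0^*=1-r_0\in(\frac12,1)$.

Forward induction in (9) shows that $\rho_j(u^*)=r_j$. Indeed, for $j\notin J$ we have $\pi_j(u^*)<0$ and $u_j^*=0$. For $j\in J$ we have

$$u_j^*=\pi_j(u^*)=\frac{a_j-r_j}{1-a_j}\ge\sigma,$$

and then $\rho_j(u^*)=r_{j-1}-2(a_j-r_j)=r_j$.

It follows that $\pi_{d+j}(u^*)>3$ and $\pi_{2d+j}(u^*)<-1$ for $j\notin J$. For $j\in J$ the same inequalities hold with the two types exchanged. This gives the required active set and the misclassifications.

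For $J=\emptyset$ take $\lambda_*=\phi(\sigma)$. To the right of $\sigma$, all subgradients of $\phi$ are at least $\phi(\sigma)/\sigma>\lambda_*$. So (9) forces $u_0^*\in[1-\sigma,1]$ for every $n_0\ge1$. Then $\pi_j(u^*)<0$ for all $j\in[d]$, and we conclude as before.

Only finitely many vectors of counts and values of $\lambda$ are involved, so a single $\eta$ suffices. Q.E.D.

**Theorem 2.9.** *There are absolute constants $C,\gamma>0$ with the following property. For all $d\ge1$ and $l\ge Cd$, there are a distribution with $\Pi(n)\le8^d$ for all $n$ and a fixed $\lambda_*$, such that every $\hat\lambda$ minimizing $R_{emp}(f_\lambda)$ satisfies*

$$\mathbf ER_{emp}(f_{\hat\lambda})+\gamma\sqrt{d/l}\ \le\ \mathbf ER_{exp}(f_{\lambda_*})\ \le\ \mathbf ER_{exp}(f_{\hat\lambda})-\gamma\sqrt{d/l}.$$

**Proof.** Use the types of Lemma 2.8 with equally likely labels. There are at most $8^d$ sets of active types, so $\Pi(n)\le8^d$.

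Put $\mu=l/(2d)-1$. Give type 0 probability $\frac12$. For $j\in[d]$, give the types $j$, $d+j$ and $2d+j$ the probabilities

$$\frac1l,\qquad\frac{\mu-\sqrt\mu}{2l},\qquad\frac{\mu+\sqrt\mu}{2l}.$$

Let $N_*=n_0+\sum_{j\in[d]}n_{d+j}$ and $R_*=\mathbf EN_*/l$. By Lemma 2.8,

$$R_*\le\mathbf ER_{exp}(f_{\lambda_*})\le R_*+2^{-l}.\tag{10}$$

*The empirical risk.* Let $D_j=n_{d+j}-n_{2d+j}$. Then $\mathbf ED_j^2\le2\mu$. The event $n_j=1$ has probability at least $1/e$. Given this event, $D_j$ is a sum of $l-1$ iid variables in $\{-1,0,1\}$, and it has mean $-\sqrt\mu$ and variance $\mu-\mu/(l-1)$. By the Berry–Esseen theorem, the conditional probability of $D_j\ge\sqrt\mu+1$ tends uniformly to $\Phi(-2)>1/50$ as $\mu\to\infty$, where $\Phi$ is the standard normal distribution function.

Let $J=\{j:n_j=1,\ D_j\ge\sqrt\mu+1\}$ if $n_0>0$, and $J=\emptyset$ otherwise. For large $C$ we get $\mathbf E|J|\ge d/150$. When $n_0>0$, Lemma 2.8(ii) gives

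$$lR_{emp}(f_{\hat\lambda})\le N_*-\sum_{j\in J}(D_j-1)\le N_*-|J|\sqrt\mu.\tag{11}$$

Hence $\mathbf ER_{emp}(f_{\hat\lambda})\le R_*-d\sqrt\mu/(150\,l)+2^{-l}$.

*The true risk.* Let $\hat J$ be the set of $j\in[d]$ for which type $d+j$ is inactive at $\hat\lambda$. By Lemma 2.8(i),

$$lR_{emp}(f_{\hat\lambda})\ge N_*-\sum_{j\in\hat J}D_j,\qquad R_{exp}(f_{\hat\lambda})\ge R_*+|\hat J|\sqrt\mu/l.$$

The first inequality and (11) imply $|J|\sqrt\mu\le\sum_{j\in\hat J}|D_j|$. Taking expectations and using Cauchy–Schwarz,

$$d\sqrt\mu/150\le\big(2d\mu\,\mathbf E|\hat J|\big)^{1/2}.$$

So $\mathbf E|\hat J|\ge d/45000$, and $\mathbf ER_{exp}(f_{\hat\lambda})\ge R_*+d\sqrt\mu/(45000\,l)$.

For large $C$ we have $d\sqrt\mu/l\ge\frac12\sqrt{d/l}$, and $2^{-l}$ is negligible in comparison. Combining both estimates with (10) completes the proof. Q.E.D.

Thus (4) and the excess risk bound of Corollary 2.5 are optimal up to a constant factor, for $\ln\Pi$ ranging from a constant to a multiple of $l$. Vapnik's bound can also fail after tuning, by an arbitrarily large factor.

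**Corollary 2.10.** *Let $L\ge1$ and $p=e^{-L-1}/(L+1)$. There are distributions, one for each large $l$, and rules selecting $\tilde\lambda$ from the training sample, such that*

$$\mathbf ER_{emp}(f_{\tilde\lambda})\to p,\qquad\liminf_{l\to\infty}\mathbf ER_{clas}(f_{\tilde\lambda})\ge Lp.$$

**Proof.** Take $d=\lfloor(l-\sqrt l)/(L+1)\rfloor$. For $j\in[d]$, give type $j$ probability $1/l$ and type $2d+j$ probability $L/l$. Give the remaining mass to type 0. Then $\mathbf En_0/l\to0$ and $\mathrm{Prob}[n_0=0]\to0$.

When $n_0>0$, apply Lemma 2.8(ii) to $J=\{j:n_j=1,\ n_{2d+j}=0\}$. This gives $lR_{emp}=n_0+|J|$ and $R_{clas}\ge L|J|/l$. Finally,

$$\frac{\mathbf E|J|}l=\frac dl\Big(1-\frac{L+1}l\Big)^{l-1}\to p.$$

Q.E.D.

For small $p$ the factor $L$ is asymptotic to $\ln(1/p)$. This is the logarithm of the general compression bound [16], which is absent for a fixed machine.

## 3 Brief discussion of results

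**Selection of the regularization constant.** Minimizing the number of training margin errors is justified when the expected number of switches along the path is subexponential. In the setting of Corollary 2.7, one may search over all $\lambda\ge e^{-o(l)}$. Theorem 2.9 with $d=\lfloor l/C\rfloor$ shows that no guarantee can hold uniformly over all distributions and dimensions.

**Classification with random margins.** Replace the margin 1 of each example by an independent uniform variable on $[1,1+\tau]$. The proof of Corollary 2.7 then applies with $D=1/\tau$. For bounded kernels this gives the rate $\sqrt{\ln(l/(\tau\lambda_0))/l}$ under every distribution, for $\tau,\lambda_0\le1$.

**Non-convex costs.** For a single setting $\theta$, $\Pi(n)$ is at most the largest expected number of stationary points at a sample size up to $n$. When this number is subexponential, $R_{emp}$ consistently estimates $R_{exp}$ at every local minimum, whichever algorithm finds it.

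**A computable variant.** The quantity $\Pi$ depends on the distribution. In the setting of Section 2.3 it can be avoided by counting more examples. Regard a piece $(f_\lambda)_{\lambda\in I}$ of the path as one machine, for which an example is active if it is active at some $\lambda\in I$. Lemma 2.1, which is all that Theorem 2.4 uses, still holds, and now $\Pi=1$. Let $K_I$ count the training examples active in this sense. Fix countably many intervals and weights with $\sum_I\delta_I\le\delta$. By (6), with probability at least $1-\delta$, every such interval satisfies

$$\sup_{\lambda\in I}R_{exp}(f_\lambda)\le\frac{K_I}l+\sqrt{\frac{2\ln((2l+1)/\delta_I)}l}.$$

**Limitations.** For one fixed convex machine, the upper bound of [2] has better constants than ours. We have not determined the best constant in (4). The distributions in Section 2.4 are discrete and depend on $l$. We do not know whether the same failure can occur for a Gaussian kernel and a fixed density.

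## References

[1] G. C. Calafiore. Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355, 2026.

[2] G. C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026.

[3] M. C. Campi and S. Garatti. A theory of the risk for optimization with relaxation and its application to support vector machines. *J. Mach. Learn. Res.*, 22, 2021.

[4] M. C. Campi and S. Garatti. Compression, generalization and learning. *J. Mach. Learn. Res.*, 24, 2023.

[5] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4:387–421, 1989.

[6] L. Devroye. Bounds for the uniform deviation of empirical measures. *J. Multivariate Anal.*, 12:72–79, 1982.

[7] D. J. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri and K. Sridharan. Hypothesis set stability and generalization. In *Adv. in Neural Info. Proc. Sys. 32*, 2019.

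[8] S. Garatti and M. C. Campi. Non-convex scenario optimization. *Math. Programming*, 209, 2025.

[9] S. Garatti and M. C. Campi. Learning by compression: risk estimates attain the law-of-large-numbers rate. arXiv:2610.13442, 2026.

[10] B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*, 3:168–195, 2012.

[11] T. Hastie, S. Rosset, R. Tibshirani and J. Zhu. The entire regularization path for the support vector machine. *J. Mach. Learn. Res.*, 5:1391–1415, 2004.

[12] R. Herbrich and R. C. Williamson. Algorithmic luckiness. *J. Mach. Learn. Res.*, 3:175–212, 2002.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[14] A. Kowalczyk. Sparsity of data representation of optimal kernel machine and leave-one-out estimator. In *Adv. in Neural Info. Proc. Sys. 13*, 2000.

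[15] Y. Li and Y. Singer. The well-tempered lasso. In *Proc. Int. Conf. on Machine Learning*, 2018.

[16] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

[17] K. G. Murty. Computational complexity of parametric linear programming. *Math. Programming*, 19:213–219, 1980.

[18] B. Schölkopf and A. J. Smola. *Learning with Kernels*. MIT Press, 2002. (General background for (2) and (3).)

[19] V. Vapnik. *Statistical Learning Theory*. Wiley, New York, 1998.

[20] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16:264–280, 1971.
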